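# Approximating Minimum Partial Cover for All Coverage Fractions at Once

Claude

*Autonomous unpublished manuscript*

**Abstract**

The greedy algorithm for *minimum partial cover* is run, and analyzed, for one coverage fraction $p$ at a time. We fix a cover of an $m$-element set and ask what can be guaranteed for all demands $u=\lceil pm\rceil$ together. In particular,

(a) for arbitrary costs, we compute in polynomial time one ordering of the sets in which, for every $u\ge3$, the shortest prefix covering $u$ elements is within a factor $\ln u-\ln\ln u+O(1)$ of optimal, thus removing the factor of four lost by the doubling method;

(b) for covers without cost and every $t>e$, we determine exactly the worst-case fraction of demands for which the greedy algorithm uses more than $\lceil t\,c_{min}\rceil$ sets, and show that no polynomial time algorithm guarantees a smaller fraction unless $P=NP$;

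(c) for arbitrary costs, we prove that the performance ratio of the greedy algorithm, averaged over all demands, is at most 3 on every instance.

**Keywords:** Approximation Algorithms, Partial Cover, Incremental Algorithms, Greedy Algorithm.

# 1 Introduction

An instance of *minimum partial cover* is a cover of an $m$-element set by sets with costs, together with a fraction $0<p\le1$. One seeks a cheapest subfamily covering $u=\lceil pm\rceil$ elements. Improving on Kearns ([8]), Slavík proved in [11] that the greedy algorithm satisfies

$$\frac{c_{greedy}(u)}{c_{min}(u)}\le H(u)=1+\frac12+\cdots+\frac1u, \tag{1}$$

and that for equal costs the right side can be lowered to $\ln u-\ln\ln u+O(1)$. Already for $p=1$, no polynomial time algorithm improves the leading term unless $P=NP$ ([6], [5]).

These results invite two questions about the way a single instance depends on $p$.

*Does the algorithm have to know $p$?* For equal costs it does not, since one greedy sequence can be stopped at the right moment. With costs, the rule of [11] uses the remaining demand at every step, and the covers for different $p$ need not be nested. Ignoring the demand fails badly. Given a singleton of cost 1 and the whole base set at cost $m-1$, the usual greedy rule starts with the latter, although $u$ may be 1. The best previous remedy we know is the doubling method of Lin, Nagarajan, Rajaraman and Williamson ([9]). It produces nested covers at the expense of a factor of 4 in the ratio, or $e$ in expectation, which gives about $4\ln m$ and $e\ln m$.

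*For how many values of $p$ can the ratio be large?* The extremal example of [11] is built for one value of $p$, and (1) allows a logarithmic ratio for most of them. Related work compares sums over $u$. Feige, Lovász and Tetali ([7]) obtained the tight ratio 4 for *min sum set cover*. Bansal, Batra, Farhadi and Tetali ([2]) obtained $(1+b)^{1+1/b}$ for its $\ell_b$ version. For submodular maximization, Rubinstein and Zhao ([10]) showed that the greedy algorithm remains optimal when the budget is random.

### Our Results

In Section 2 we answer the first question. For an ordering of the sets, let $c_{order}(u)$ be the cost of its shortest prefix covering $u$ elements. For arbitrary costs we construct, in deterministic polynomial time, an ordering with

$$\frac{c_{order}(u)}{c_{min}(u)}\le\ln u-\ln\ln u+63\qquad\text{for all }3\le u\le m. \tag{2}$$

Thus the bound proved in [11] for equal costs holds, up to an additive constant, with arbitrary costs and without knowledge of $p$. The leading term is optimal unless $P=NP$. The gain over doubling is asymptotic, and we have not optimized the constant. The average of the ratios of the same ordering is bounded by an absolute constant.

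Section 3 answers the second question for equal costs. Every $t>e$ can be written uniquely as $t=(1+b)^{1+1/b}$ with $b>0$. Put

$$\mu(t)=\frac1{1+b\,e^{1+b}}. \tag{3}$$

We prove that $c_{greedy}(u)>\lceil t\,c_{min}(u)\rceil$ for at most a fraction $\mu(t)$ of the demands. This fraction is tight for the greedy algorithm and, unless $P=NP$, for every polynomial time algorithm. For example, $\mu(4)=1/(1+e^2)$, so the greedy algorithm is a 4-approximation for more than 88% of all $p$. As $t$ grows, $t=1+b+\ln b+o(1)$, and hence $\mu(t)\sim e^{-t}$.

In Section 4 we return to the algorithm of [11] with arbitrary costs. Its average ratio is at most 3, and its ratio exceeds $t$ for only a fraction $O(t^2e^{-t})$ of the demands.

## Preliminaries

**Definition 1** *Let $\mathbf S=\{S_1,\ldots,S_n\}$ be a cover of $U$, $|U|=m$, by nonempty sets with positive rational costs $c(S)$. A demand is an integer $1\le u\le m$. The least cost of a subfamily covering at least $u$ elements is $c_{min}(u)$, abbreviated $o_u$.*

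The numbers $o_u$ are nondecreasing. If $p$ is uniform in $(0,1]$, then $\lceil pm\rceil$ is a uniform demand.

### Greedy Algorithm

We use the algorithm of [11], with the demand rounded up to an integer.

**Step 1.** Set $X=\emptyset$.

**Step 2.** Set $r=u-|X|$. If $r\le0$, STOP.

**Step 3.** Among the sets $S\not\subset X$, choose the first one minimizing $c(S)/\min(r,|S\setminus X|)$. Replace $X$ by $X\cup S$ and return to Step 2.

We call $c(S)/|S\setminus X|$ the *price* of $S$. Multiplying the minimum in Step 3 by $r$, we define

$$L(X,r)=\min_{S\not\subset X}\ c(S)\max\Big(1,\frac r{|S\setminus X|}\Big).$$

So $L(X,r)\le\ell$ means that some set has cost at most $\ell$ and price at most $\ell/r$.

**Lemma 1** *If a subfamily of cost at most $\ell$ covers $r\ge1$ elements outside $X$, then $L(X,r)\le\ell$.*

**Proof:** Over this subfamily, the numbers $\min(r,|S\setminus X|)$ add up to at least $r$, and the costs add up to at most $\ell$. $\square$

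# 2 Ordering Covers with General Costs

We give the next unmet demand a deadline, equal to the desired ratio times a lower bound on its optimum. We then buy the set of least price among those which respect this deadline.

The term $-\ln\ln u$ comes from solving small remainders exactly. Cygan, Kowalik, Pilipczuk and Wykurz ([4]) used this idea for complete covers. We run the exact computations with doubling budgets, as in [9].

Fix an integer $R\ge1$ and put

$$h(r)=\int_0^r\frac{dz}{\max(\lceil z\rceil,R)}.$$

Then

$$h(u)\le1+\max\Big(0,\ln\frac uR\Big),\qquad h(r)-h(r')\le\ln\frac r{r'}\quad(0<r'\le r). \tag{4}$$

The algorithm works in rounds $i=0,1,\ldots$. Before round $i$ it has covered a set $X_i$ of size $x_i$ at total cost $\tau_i$, and it holds a budget $B_i$.

**Definition 2** *A pair $(u,\ell)$, consisting of a demand and a real number, is open at round $i$ if $u>x_i$, $\ell\ge B_i/2$, and $L(X_j,u-x_j)\le\ell$ for all $j\le i$.*

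Informally, nothing seen so far refutes $o_u\le\ell$.

### Ordering Algorithm

**Step 1.** Set $i=0$, $X_0=\emptyset$, $\tau_0=0$ and $B_0=\min_Sc(S)$.

**Step 2.** If $X_i=U$, append the unused sets and STOP. Otherwise let $\ell_i$ be the least $\ell$ for which $(x_i+1,\ell)$ is open at round $i$. Define the slack

$$\sigma_i=(h(x_i+1)+62)\,\ell_i-\tau_i.$$

**Step 3 (exact round).** Suppose that no subfamily of cost at most $B_i$ covers more than $2R$ new elements. Append a possibly empty subfamily of unused sets, of cost at most $B_i$, which covers as many new elements as possible. Set $B_{i+1}=2B_i$ and go to Step 5.

**Step 4 (greedy round).** Otherwise, append a set of least price among the sets $S\not\subset X_i$ with

$$c(S)\le\min(\sigma_i,\ \tau_i+2\ell_i). \tag{5}$$

Set $B_{i+1}=B_i$.

**Step 5.** Compute $X_{i+1}$ and $\tau_{i+1}$, increase $i$, and return to Step 2.

Step 3 takes $2^{O(R)}$ times polynomial time by color coding ([1]; see [3] for partial covers). For each $r\le2R+1$, construct $2^{O(r)}\log m$ colorings of $U$ with $r$ colors such that every $r$-set gets distinct colors under one of them. For each coloring, dynamic programming over sets of colors finds the cheapest subfamily whose new elements show all $r$ colors. The best of these subfamilies is a cheapest one covering $r$ new elements.

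**Lemma 2** *If $u>x_i$ and $\ell\ge o_u$, then $(u,\ell)$ is open at round $i$. In particular, $\ell_i\le o_{x_i+1}$.*

**Proof:** Lemma 1 gives the conditions on $L$. If $B_i=B_0$, then $o_u\ge B_i$. Otherwise the last exact round had budget $B_i/2$ and did not bring the coverage to $u$, so $o_u>B_i/2$. $\square$

We think of cost as time. Let $x(\tau)$ be the piecewise linear function with $x(\tau_i)=x_i$. The next lemma (proved in the Appendix) is the main step.

**Lemma 3** *Suppose that the algorithm reaches round $i$ with $X_i\ne U$. For every pair $(u,\ell)$ open at round $i$ and all $0\le\tau\le\tau'\le\tau_i$,*

$$\frac{\tau'-\tau}{\ell}\le20+h(u-x(\tau))-h(u-x(\tau')). \tag{6}$$

*Moreover, $\sigma_i\ge42\ell_i$, and some set $S\not\subset X_i$ satisfies (5).*

In other words, the deadlines of all smaller demands together delay $u$ by only a constant multiple of $o_u$. The reason is that a demand comes near its deadline only after the coverage has almost stalled. By then all demands with a comparable optimum are almost met, so the obstruction soon ends.

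**Theorem 1** *For arbitrary costs and any integer $R\ge1$, the ordering algorithm runs in $2^{O(R)}$ times polynomial time, and for every demand $u$,*

$$c_{order}(u)\le(h(u)+62)\,c_{min}(u).$$

*In particular, $R=1$ gives the ratio $H(u)+62$, and $R=\lceil\ln m\rceil$ gives (2) in polynomial time.*

**Proof:** By Lemma 3 every round can be carried out. There are at most $n$ greedy rounds. The number of exact rounds is polynomial in the input length, because an exact round whose budget exceeds the total cost covers $U$.

Let $x_i<u\le x_{i+1}$. Round $i$ costs at most $\sigma_i$. For a greedy round this follows from (5), and for an exact round from $B_i\le2\ell_i\le\sigma_i$. By Lemma 2,

$$c_{order}(u)\le\tau_i+\sigma_i=(h(x_i+1)+62)\,\ell_i\le(h(u)+62)\,o_u.$$

The special cases follow from the definition of $h$ and from (4). $\square$

The second term in (5) keeps the ratio far below this bound for most demands.

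**Theorem 2** *For the same ordering, any $v\le m$ and any $t>0$, at most $v\,e^{24-t/4}$ demands $u\le v$ satisfy $c_{order}(u)>t\,c_{min}(u)$. Hence the average ratio over all demands is at most 100.*

**Proof:** We may assume $t\ge96$. If $x_i<u\le x_{i+1}$, then round $i$ costs at most $\tau_i+2\ell_i$, so $c_{order}(u)\le2\tau_i+2o_u$. A demand counted in the theorem therefore has $\tau_i>(t/2-1)o_u$.

Split the counted demands into classes $\ell/2<o_u\le\ell$, where $\ell$ runs over the integer powers of two. Let $w$ be the largest member of a class, and put $\theta=(t-2)\ell/4\ge22\ell$. Every member exceeds $x(\theta)$, so the class has at most $w-x(\theta)$ members.

The pair $(w,\ell)$ is open at a round starting after time $\theta$. Applying (6) and (4) on $[\ell,\theta]$ and on $[\ell,22\ell]$, we get

$$w-x(\theta)\le e^{21.5-t/4}(w-x(\ell)),\qquad x(22\ell)-x(\ell)\ge(1-1/e)(w-x(\ell)).$$

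No time lies in more than five of the intervals $[\ell,22\ell]$, and $x<v$ on each of them. So the increments $x(22\ell)-x(\ell)$ add up to at most $5v$. Since $5/(1-1/e)<e^{2.5}$, the first claim follows. Integrating $\min(1,e^{24-t/4})$ over $t>0$ gives the second. $\square$

# 3 Covers without Cost

Let all costs be 1. Denote by $a(k)$ the number of elements covered after $k$ steps of the greedy algorithm with demand $m$. For a smaller demand, the truncation in Step 3 matters only when some set completes the job. Hence

$$c_{greedy}(u)=\min\{k\mid a(k)\ge u\}.$$

Extend $a$ linearly between the integers, and by the value $m$ after the last step. By Lemma 1, for every demand $w$ and almost all $z\ge0$,

$$a'(z)\ge\frac{w-a(z)}{o_w}. \tag{7}$$

Equivalently, $e^{z/o_w}(w-a(z))$ is nonincreasing in $z$.

Fix $b>0$, and put $\lambda=1+b$ and $t=\lambda^{1+1/b}$. Call $u$ *bad* if $c_{greedy}(u)>\lceil to_u\rceil$, and *good* otherwise. Let $\mathrm{bad}[u,v]$ and $\mathrm{good}[u,v]$ count the demands of each kind in $[u,v]$.

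A bad demand satisfies $a(to_u)\le u-1$. Since $\lambda<t$ and $a$ is strictly increasing until it reaches $m$, the number

$$Q(u)=u-1-a(\lambda o_u)$$

is positive. The next lemma (proved in the Appendix) says that bad demands must be paid for either by this backlog or by good demands.

**Lemma 4** *For every bad $u$ and every demand $v\ge u$,*

$$b\cdot\mathrm{bad}[u,v]\le Q(u)+e^{-\lambda}\,\mathrm{good}[u,v].$$

**Theorem 3** *For any cover without cost, any $t>e$ and any $v\le m$, at most $\mu(t)v$ demands $u\le v$ satisfy $c_{greedy}(u)>\lceil t\,c_{min}(u)\rceil$.*

**Proof:** Let $u\le v$ be the first bad demand, if there is one. By (7), $u-a(\lambda o_u)\le e^{-\lambda}u$, so $Q(u)\le e^{-\lambda}(u-1)$. All demands below $u$ are good. Lemma 4 now gives $be^{\lambda}\,\mathrm{bad}[1,v]\le\mathrm{good}[1,v]$, which is the claim. $\square$

To show that $\mu(t)$ is best possible, we first describe the extremal instances in the limit. Below, $g(p)$ stands for the greedy cost and $\omega(p)$ for an upper bound on the optimum. The proof is in the Appendix.

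**Lemma 5** *For $t>e$ and $\varepsilon>0$ there are $t'>t$, $p_0\in(0,1)$ with $1-p_0>\mu(t)-\varepsilon$, and functions $g,\omega$ on $[0,1]$ such that*

*(i) $\omega$ is positive and continuous, and $g$ is convex and continuously differentiable, with $g(0)=0$ and $g'>0$;*

*(ii) $g'(x)(y-x)\le\omega(y)$ for all $x,y$;*

*(iii) $g(p)=t'\omega(p)$ for $p\ge p_0$.*

The following construction carries out Example 1 of [11] for all demands together.

**Example 1** Take integers $q_1\ge\cdots\ge q_K\ge1$. Put $a_k=q_1+\cdots+q_k$, $m=a_K$ and $U=\{1,\ldots,m\}$. The first $K$ sets are the intervals $I_k=\{a_{k-1}+1,\ldots,a_k\}$. For each demand $u$, add the residue classes of $\{1,\ldots,u\}$ modulo

$$l(u)=\Big\lceil\max_k\frac{u-a_{k-1}}{q_k}\Big\rceil.$$

Once $I_1,\ldots,I_{k-1}$ are chosen, no class has more than $q_k$ uncovered elements. Hence $a(k)=a_k$, while $c_{min}(u)\le l(u)$.

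Now put $\nu=K/g(1)$, $\xi_k=g^{-1}(k/\nu)$ and $q_k=\lceil M(\xi_k-\xi_{k-1})\rceil$. By convexity the $q_k$ are nonincreasing, and $\xi_k-\xi_{k-1}\ge1/(\nu g'(\xi_k))$. By (ii),

$$\frac{y-\xi_{k-1}}{\xi_k-\xi_{k-1}}\le1+\nu\omega(y).$$

As $M\to\infty$ we have $a_k/m\to\xi_k$. So for large $M$ and all $u$,

$$c_{min}(u)\le\nu\omega(u/m)+3,\qquad c_{greedy}(u)\ge\nu g(u/m)-1.$$

If $K$ was chosen large enough, (iii) shows that every $u>p_0m$ is bad. These demands form a fraction greater than $\mu(t)-\varepsilon$. $\square$

The same functions give a lower bound for all efficient algorithms. As in [7] and [10], the proof (in the Appendix) combines copies of Feige's instances at several scales.

**Theorem 4** *Let $t>e$ and $\varepsilon>0$. Suppose that a polynomial time algorithm for minimum partial cover, on every cover without cost, uses more than $\lceil t\,c_{min}(u)\rceil$ sets for at most $(\mu(t)-\varepsilon)m$ demands. Then $P=NP$.*

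# 4 Further Bounds

We return to arbitrary costs, and to the greedy algorithm which is told the demand. Its runs for different demands are no longer prefixes of one sequence, but they do form a tree.

Indeed, suppose that with covered set $X$ and remaining demand $W$ it chooses $S$, where $s=|S\setminus X|<W$. Then it also chooses $S$ for every remaining demand $r$ with $s<r\le W$. The quotient of $S$ is unchanged, no other quotient decreases, and ties are broken in a fixed order.

Write $\mathrm{cost}_X(r)$ for the amount the algorithm still pays when $X$ is covered and the remaining demand is $r$. The next lemma (proved in the Appendix) controls a whole subtree.

**Lemma 6** *If a subfamily of cost at most $\ell$ covers $W$ elements outside $X$, and $0<\gamma<1/\ell$, then*

$$\sum_{r=1}^W\big(e^{\gamma\,\mathrm{cost}_X(r)}-1\big)\le\frac{W\gamma\ell}{1-\gamma\ell}.$$

*Dividing by $\gamma$ and letting $\gamma\to0$ gives $\sum_{r=1}^W\mathrm{cost}_X(r)\le W\ell$.*

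Let $f(\ell)$ be the number of demands with $o_u\le\ell$, and consider the run with demand $v=f(\ell)$. In this section $X_k$ denotes the set covered before its $k$-th step, $x_k=|X_k|$ and $r_k=v-x_k$. If that step chooses $S$, put $\kappa_k=c(S)$ and $s_k=\min(r_k,|S\setminus X_k|)$. By the tree property,

$$c_{greedy}(u)=\kappa_1+\cdots+\kappa_{k-1}+\mathrm{cost}_{X_k}(u-x_k)\qquad(x_k<u\le v). \tag{8}$$

Define $\Phi(\ell)=\sum_kr_k\kappa_k$, which is zero if $v=0$. The following estimate is also proved in the Appendix.

**Lemma 7** *We have $\Phi(\ell)\le\sum_{u\le f(\ell)}o_u\big(2+\ln(\ell/o_u)\big)$. Consequently $\int_0^\infty\Phi(\ell)\,\ell^{-2}\,d\ell\le3m$.*

**Theorem 5** *For every cover with arbitrary costs,*

$$\frac1m\sum_{u=1}^m\frac{c_{greedy}(u)}{c_{min}(u)}\le3.$$

*For $t>3$, the ratio exceeds $t$ for at most a fraction $3t^2/(e^{t-3}-1)$ of the demands.*

**Proof:** Apply Lemma 6 at $X_k$ to the single set chosen in step $k$. By (8), the demands $x_k<u\le x_k+s_k$ together cost at most $s_k(\kappa_1+\cdots+\kappa_k)$. Summing over $k$ gives $\sum_{u\le f(\ell)}c_{greedy}(u)\le\Phi(\ell)$. Integration against $\ell^{-2}d\ell$ turns the left side into $\sum_uc_{greedy}(u)/o_u$, so Lemma 7 gives the first claim.

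For the second, put $\zeta=1-1/t$ and $\gamma=\zeta/\ell$. Let $j$ be the first step with $\kappa_1+\cdots+\kappa_j>\ell$. For $k<j$, apply Lemma 6 to the set of step $k$, as above. For the demands $x_j<u\le v$, apply it at $X_j$ to an optimal cover for $v$. Writing $y_+=\max(y,0)$, we obtain from (8)

$$\sum_{u\le v}\big(e^{\gamma(c_{greedy}(u)-\ell)}-1\big)_+\le\frac{\gamma}{1-\zeta}\Big(\sum_{k<j}s_k\kappa_k+r_j\ell\Big)\le\frac{t\,\Phi(\ell)}{\ell}.$$

The last inequality uses $\ell<\kappa_1+\cdots+\kappa_j$ and $s_k+r_j\le r_k$ for $k<j$. If no such $j$ exists, the same bound holds with the sum taken over all $k$ and without the term $r_j\ell$.

Now integrate against $d\ell/\ell$. The right side gives at most $3tm$. On the left, substitute $\rho=c_{greedy}(u)/\ell$. A demand whose ratio exceeds $t$ contributes at least

$$\int_{t-1}^t\big(e^{\zeta(\rho-1)}-1\big)\frac{d\rho}\rho\ge\frac{e^{t-3}-1}t.\qquad\square$$

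**Note:** Example 1 shows that the exponential rate in Theorem 5 is best possible. Since $\mu(t)\to1$ as $t\downarrow e$, it also shows that 3 cannot be replaced by a number below $e$. For arbitrary costs we have not determined the exact constant or the exact fraction.

# Appendix

**Proof**[Lemma 3]: We use induction on $i$. Fix a pair $(u,\ell)$ open at round $i$. It is then open at all earlier rounds as well. Call an earlier round *useful* if it is greedy and the right side of (5) is at least $2\ell$. Call the other earlier rounds *wasted*.

Let round $j$ be useful. Since $L(X_j,u-x_j)\le\ell$, some set of cost at most $\ell$ has price at most $\ell/(u-x_j)$. Since the round is greedy, some subfamily of cost at most $B_j\le2\ell$ covers more than $2R$ new elements. One of its members has price at most $\ell/R$. Both sets satisfy (5), so the chosen price is at most $\ell/\max(u-x_j,R)$.

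Therefore $h(u-x(\tau))$ decreases at rate at least $1/\ell$ during useful rounds, and it never increases. So (6) follows once we show that the wasted rounds cost at most $20\ell$ in total.

The budgets of the exact rounds double, so these rounds cost at most $B_i\le2\ell$ together. Each wasted greedy round costs less than $2\ell$. Those starting before time $6\ell$ therefore cost at most $8\ell$ together.

Suppose that there are other wasted greedy rounds. Let $j\le k<i$ be the first and the last of them, and put $\Delta=\tau_k-\tau_j$. These rounds cost at most $\Delta+2\ell$ together, so it suffices to prove $\Delta\le8\ell$.

Since $\tau_k\ge\tau_j\ge6\ell$, the minimum in (5) is below $2\ell$ only because

$$\sigma_j<2\ell,\qquad\sigma_k<2\ell.$$

By induction $\sigma_k\ge42\ell_k$, so $21\ell_k<\ell$. Put

$$w=x_j+1,\qquad w'=x_k+1,\qquad\tau^*=\tau_j-21\ell_k>0.$$

The pairs $(w,\ell_j)$ and $(w',\ell_k)$ are open at rounds $j$ and $k$, respectively. By induction we may apply (6) to them, and we do so three times.

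First take $(w',\ell_k)$ on $[\tau^*,\tau_j]$. This gives $h(w'-x(\tau^*))-h(w'-x_j)\ge1$. By (4), $w'-x(\tau^*)\ge2(w'-x_j)$, and so

$$w'-x_j\le x_j-x(\tau^*)<w-x(\tau^*).$$

Next take $(w,\ell_j)$ on $[0,\tau^*]$. Since $h(w)=(\tau_j+\sigma_j)/\ell_j-62$,

$$h(w-x(\tau^*))\le20+h(w)-\frac{\tau^*}{\ell_j}=\frac{\sigma_j+21\ell_k}{\ell_j}-42\le\frac{3\ell}{\ell_j}-42.$$

Finally take $(w',\ell_k)$ on $[\tau_j,\tau_k]$. Together with the last two displays, this gives

$$\frac\Delta{\ell_k}\le20+h(w'-x_j)\le\frac{3\ell}{\ell_j}.$$

As $h(w')\ge h(w)$, the definition of the slack yields

$$\frac{\ell_k}{\ell_j}\le\frac{\tau_k+\sigma_k}{\tau_j+\sigma_j}\le1+\frac{\Delta+2\ell}{6\ell}.$$

Hence $\Delta\le3\ell+(\Delta+2\ell)/2$, that is, $\Delta\le8\ell$. This proves (6).

Applying (6) to $(x_i+1,\ell_i)$ on $[0,\tau_i]$ gives $\sigma_i\ge42\ell_i$. The right side of (5) is thus at least $2\ell_i$. Since $L(X_i,1)\le\ell_i$, some set $S\not\subset X_i$ satisfies (5). $\square$

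**Proof**[Lemma 4]: Let

$$\beta=\min\frac{Q(u)+e^{-\lambda}\,\mathrm{good}[u,v]}{\mathrm{bad}[u,v]}>0,$$

where the minimum is over bad $u$ and demands $v\ge u$. Fix a pair $u,v$ attaining it. We must show that $\beta\ge b$. For $u\le w\le v+1$ put

$$T(w)=\mathrm{bad}[w,v]-\frac{e^{-\lambda}}\beta\,\mathrm{good}[w,v].$$

Then $Q(w)\ge\beta T(w)$ for every bad $w\in[u,v]$, with equality at $w=u$. In particular $T(u)>0$. The function $Z(z)=u-1+T(u)-a(z)$ satisfies

$$Z(\lambda o_u)=(1+\beta)T(u),\qquad Z(to_u)\ge T(u). \tag{9}$$

We claim that for almost all $z\in[\lambda o_u,to_u]$,

$$z\,a'(z)\ge\frac{\lambda\beta}{1+\beta}\,Z(z). \tag{10}$$

Let $w$ be the largest bad demand in $[u,v]$ with $\lambda o_w\le z$. Put $P=w-a(z)>0$ and $T=T(w+1)$. Since $T\ge T(u)-(w+1-u)$, we have $P+T\ge Z(z)$.

If $P\ge\beta T$, then (7) for $w$ gives

$$za'(z)\ge\lambda P\ge\frac{\lambda\beta}{1+\beta}(P+T),$$

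and (10) follows.

Suppose that $P<\beta T$. Then $T>0$, so there is a next bad demand $w'\in(w,v]$. By the choice of $w$, the number $s=z/o_{w'}$ is less than $\lambda$. The demands strictly between $w$ and $w'$ are good, so

$$w'-a(\lambda o_{w'})=Q(w')+1\ge\beta T(w')+1\ge\beta T+e^{-\lambda}(w'-w).$$

Put $Y=w'-a(z)$, so that $w'-w=Y-P$. Applying (7) for $w'$ between $z$ and $\lambda o_{w'}$, we get

$$e^sY\ge e^\lambda\beta T+Y-P.$$

Thus $(e^s-1)Y\ge(e^\lambda-1)\beta T$. The function $s/(e^s-1)$ is decreasing, so (7) gives

$$za'(z)\ge sY\ge\lambda\beta T\ge\frac{\lambda\beta}{1+\beta}(P+T).$$

This proves (10).

Since $Z'=-a'$, integrating (10) and using (9) yields

$$\ln(1+\beta)\ge\frac{\lambda\beta}{1+\beta}\ln\frac t\lambda=\frac\beta{1+\beta}\cdot\frac{(1+b)\ln(1+b)}b.$$

The function $(1+y)\ln(1+y)/y$ is strictly increasing for $y>0$. Hence $\beta\ge b$. $\square$

**Proof**[Lemma 5]: Choose $t'>t$ with $\mu(t')>\mu(t)-\varepsilon$. In this proof $b$ and $\lambda=1+b$ are the parameters of $t'$, and $N=be^\lambda$. On $[0,N+1)$ define

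$$\omega(y)=\max\big(1,(N+1-y)^{-1/b}\big),\qquad g(x)=\begin{cases}\ln\dfrac N{N-x}&\text{for }x\le N-b,\\[2mm]t'(N+1-x)^{-1/b}&\text{for }x\ge N-b.\end{cases}$$

At $N-b$ both branches have value $\lambda$ and derivative $1/b$, so (i) holds. Also $g=t'\omega$ on $[N,N+1)$.

For (ii) we may assume $x<y$. If $x\ge N-b$, put $A=N+1-x$ and $D=N+1-y$. Then

$$g'(x)(y-x)=\frac{t'}b\,A^{-1-1/b}(A-D).$$

As a function of $A$, this is largest at $A=\lambda D$, where it equals $D^{-1/b}\le\omega(y)$. If $x\le N-b$, then $g'(x)(y-x)=(y-x)/(N-x)$. For $y\le N$ this is at most 1. For $y>N$ it increases with $x$, so the case $x=N-b$ applies.

Finally, restrict both functions to $[0,\Lambda]$, where $N<\Lambda<N+1$, and rescale the argument to $[0,1]$. This preserves (i) and (ii), and gives (iii) with $p_0=N/\Lambda$. As $\Lambda\to N+1$, we have $1-p_0\to\mu(t')$. $\square$

**Proof**[Theorem 4]: We use the following result of Feige ([6]), in the form given in [7]. For all constants $C,\delta>0$, given a cover of a set $V$ and an integer $k$, it is NP-hard to distinguish between two cases:

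(yes) some $k$ sets cover $V$;

(no) for every $j\le Ck$, any $j$ sets leave at least a fraction $(1-1/k)^j-\delta$ of $V$ uncovered.

Instances with bounded $k$ can be solved by exhaustive search, and $e^{-C}$ can be made arbitrarily small. So, for any fixed $\delta>0$, we may assume that in the no case any $j$ sets leave at least a fraction $e^{-j/k}-\delta$ uncovered, for all $j$.

Take $g,\omega,p_0$ from Lemma 5. For a large constant $J$ put $d_j=\lceil J\omega(j/J)\rceil$, $1\le j\le J$. By (iii) and uniform continuity, we can choose $J$ so that

$$J\,g\Big(\frac{j-2}J\Big)>\lceil td_j\rceil\qquad\text{for }p_0J<j\le J. \tag{11}$$

Set $\delta=1/J^2$. Let $V_j$ be the disjoint union of $d_j$ copies of the given instance, and put

$$U=\{1,\ldots,J\}\times V_1\times\cdots\times V_J.$$

For each $j$ and each set $S$ of the instance $V_j$, include the *level $j$* set

$$\{(i,z_1,\ldots,z_J)\mid i\le j,\ z_j\in S\}.$$

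This cover has polynomial size. For a demand $u$, write $j(u)=\lceil Ju/m\rceil$.

In the yes case, $d_jk$ sets of level $j$ cover a fraction $j/J$ of $U$. Hence $c_{min}(u)\le d_{j(u)}k$. There are more than $(\mu(t)-\varepsilon)m$ demands $u>p_0m$. For at least one of them, the algorithm therefore uses at most $\lceil td_{j(u)}\rceil k$ sets.

In the no case, consider any subfamily, and let it have $y_jd_jk$ sets of level $j$. By convexity of the exponential, these leave at least a fraction $e^{-y_j}-\delta$ of $V_j$ uncovered. The coordinates of $U$ are independent. So the subfamily covers at most a fraction $F+J\delta=F+1/J$ of $U$, where

$$F=\frac1J\sum_{i=1}^J\big(1-e^{-(y_i+\cdots+y_J)}\big).$$

Start from $x=0$ and, for $j=1,\ldots,J$ in turn, follow the equation $x'=j/J-x$ for time $y_j$. The final value of $x$ is $F$. During the $j$-th stage, $g(x)$ grows at rate at most $\omega(j/J)$, by (ii). Thus $g(F)\le\sum_jy_j\omega(j/J)$, and the subfamily has at least $Jk\,g(F)$ sets.

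If it covers $u>p_0m$ elements, then $F>(j(u)-2)/J$. By (11), it has more than $\lceil td_{j(u)}\rceil k$ sets. Running the algorithm on all demands $u>p_0m$ therefore distinguishes the two cases. $\square$

**Proof**[Lemma 6]: We prove the equivalent inequality

$$\sum_{r=1}^We^{\gamma\,\mathrm{cost}_X(r)}\le\frac W{1-\gamma\ell}$$

by induction on $W$, for all $X$ and $\ell$ together. The case $W=0$ is trivial. Let $S$ be the set chosen at remaining demand $W$, and put $\kappa=c(S)$ and $s=\min(W,|S\setminus X|)$. By Lemma 1, $\kappa\le\ell s/W$.

If $s=W$, the last term is $e^{\gamma\kappa}\le1/(1-\gamma\ell)$, and induction bounds the others.

Let $s<W$. For the terms $r\le s$, apply the induction hypothesis to the subfamily $\{S\}$. For $r>s$, the tree property gives $\mathrm{cost}_X(r)=\kappa+\mathrm{cost}_{X\cup S}(r-s)$. The given subfamily still covers $W-s$ elements outside $X\cup S$, so induction applies to these terms too. Hence the sum is at most

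$$\frac s{1-\gamma\kappa}+e^{\gamma\kappa}\,\frac{W-s}{1-\gamma\ell}\le\frac{W-\gamma\ell s}{(1-\gamma\kappa)(1-\gamma\ell)}\le\frac W{1-\gamma\ell}.$$

Here we used $e^{\gamma\kappa}\le1/(1-\gamma\kappa)$ and $\kappa W\le\ell s$. $\square$

**Proof**[Lemma 7]: Assume $v=f(\ell)\ge1$. Define $\varphi(x)=r_k\kappa_k/s_k$ for $x_k\le x<x_k+s_k$, so that $\Phi(\ell)=\int_0^v\varphi$.

Let $0<z\le\ell$, and suppose that $f(z)>x_k$. An optimal cover for the demand $f(z)$ costs at most $z$ and covers at least $f(z)-x_k$ elements outside $X_k$. Since $f(z)-x_k\le r_k$, Lemma 1 gives $\kappa_k/s_k\le z/(f(z)-x_k)$. The quotient $(f(z)-x)/(v-x)$ is nonincreasing in $x$, so

$$\varphi(x)\,(f(z)-x)\le z\,(v-x)\qquad(0\le x<v). \tag{12}$$

This is trivially true when $f(z)\le x$. Taking $z=\ell$ shows that $\varphi\le\ell$.

Now average $f$, in the spirit of the kernels of [2]. Put

$$\xi(z)=\frac1z\int_0^zf=v-\frac1z\sum_{u\le v}\min(z,o_u)\qquad(0<z\le\ell).$$

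This function is Lipschitz, nondecreasing, less than $v$, and zero near the origin. Almost everywhere it satisfies $z\xi'(z)=f(z)-\xi(z)$. By (12), $\varphi(\xi(z))\,\xi'(z)\le v-\xi(z)$. Splitting $\int_0^v\varphi$ at $\xi(\ell)$, we obtain

$$\Phi(\ell)\le\int_0^\ell(v-\xi(z))\,dz+\ell\,(v-\xi(\ell))=\sum_{u\le v}o_u\Big(1+\ln\frac\ell{o_u}\Big)+\sum_{u\le v}o_u.$$

The second assertion follows because $\int_o^\infty o\,(2+\ln(\ell/o))\,\ell^{-2}\,d\ell=3$ for every $o>0$. $\square$
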